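\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{trace}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ev}{\mathcal E}

\title{Sharp low-rank error bounds for kernel methods\\ in American option pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multerer, Schneider and Segala price American options with a conditional mean embedding that is learned once from $n$ transitions and compressed by pivoted Cholesky decompositions. We determine the exact worst case of the squared compression error. For normalized kernels it is smaller than their bound by a factor of order $n$. We also find its sharp order on random samples, in all norms between $L^2$ and the kernel norm. In the backward recursion, under a stability condition that we verify for two sampling designs, the error from compressing the inputs does not accumulate over exercise dates, while the error from compressing the outputs can. Replacing the latter compression by subsampling of the early exercise premium gives an error bound independent of the number of dates, for all bounded payoffs.
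\end{abstract}

\section{Introduction}

Pricing an American option by simulation requires one conditional expectation per exercise date. Regression methods \cite{LS,TVR01} estimate these one at a time, and the usual analysis adds up the local errors, see \cite{Zanger} and, for kernel regression, \cite{DF}. For a time-homogeneous model, one can instead learn the transition operator once, as a conditional mean embedding (CME) \cite{Song,Grune} in a reproducing kernel Hilbert space (RKHS).

Multerer, Schneider and Segala \cite{MSS} make this approach scalable. They truncate the input and output kernel matrices $K_X,K_Y\in\R^{n\times n}$ by the pivoted Cholesky decomposition \cite{HPS} with trace tolerance $\varepsilon$. Their main result \cite[Theorem 4.1 and Proposition 4.2]{MSS} bounds the squared RKHS distance between the full and the low-rank estimator by
\begin{equation}\label{eq:old}
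\delta^{LR}=\varepsilon\|(K_X+n\lambda)^{-1}\|_F^2(\tr K_X+\tr K_Y)
+\frac{\varepsilon^2}{(n\lambda)^4}\tr K_X\tr K_Y,
\end{equation}
where $\lambda$ is the regularization parameter. Over $n_T$ exercise dates, their pricing estimate charges a multiple of $n_T\sqrt{\delta^{LR}}$ to the compression.

Several sharper one-step results exist. For scalar data $v$, Wild, Kanagawa and Sejdinovic \cite{WKS} express the excess objective of the Nystr\"om estimator as a difference of resolvents and obtain a squared RKHS error of order $\varepsilon\|v\|_2^2/(n\lambda)^2$. Their identity is our starting point. At the sample points, perturbation bounds of first order in the residual are known \cite{CMT,MM}. For random designs, a spectral residual of order $n\lambda$ preserves optimal scalar rates \cite{RCR,LC}, with the widest range of smoothness in \cite{WW}. Random compression of both inputs and outputs is studied in \cite{ElAhmad}, with rates slower than the optimal one, and in \cite{Meanti}, in operator norm. These works do not treat the stopping recursion.

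We prove the following.
\begin{enumerate}
\item We replace \eqref{eq:old} by an identity and compute its exact worst case (Theorem~\ref{thm:exact}).
\item On random samples we obtain matching upper and lower bounds in the interpolation norms, including the misspecified case (Theorem~\ref{thm:random}). Above a sampling threshold, the squared out-of-sample $L^2$ error is quadratic in the input tolerance. This also identifies the largest tolerances that preserve the full-rank rate.
\item For bounded payoffs and stable samples, input compression changes the continuation values by an amount that is bounded independently of $n_T$. Above the sampling threshold it is $O(\varepsilon/(n\lambda))$, which is sharp already for one date. Output compression can accumulate linearly, and we give a substitute that does not accumulate (Theorem~\ref{thm:horizon} and Proposition~\ref{prop:sharp}).
\item If the continuation values lie in the input RKHS, the total error of the resulting scheme grows like $\sqrt{n_T}$, although the same sample is used at every date (Theorem~\ref{thm:total}).
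\end{enumerate}

Sections~\ref{sec:pricing} and~\ref{sec:cme} fix the setting. Section~\ref{sec:rate} treats one step and Section~\ref{sec:back} the recursion. Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

\section{American option pricing}\label{sec:pricing}

Let $(S_k)$ be a Markov chain on $\mathcal X$ with risk-neutral transition kernel $\mathcal P$ and deterministic $S_0$. Let $g_k\colon\mathcal X\to[0,M]$, $k=0,\dots,n_T$, be measurable discounted payoffs. The value and continuation functions satisfy
\[
C_{n_T}=0,\qquad V_k=\max\{g_k,C_k\},\qquad C_k=\mathcal PV_{k+1}\quad(k<n_T).
\]
A function $C_1'$ determines the price $\max\{g_0(S_0),\E\max\{g_1,C_1'\}(S_1)\}$, which is exact for $C_1'=C_1$. Suppose that $S_1$ has a density of $L^2(\pi)$ norm $\chi$ with respect to a probability measure $\pi$. Then the prices given by $C_1'$ and $C_1''$ differ by at most $\chi\|C_1'-C_1''\|_{L^2(\pi)}$, by the Cauchy--Schwarz inequality. We therefore state our bounds for continuation functions.

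\section{Conditional mean embedding}\label{sec:cme}

Let $k_X,k_Y$ be measurable kernels on $\mathcal X,\mathcal Y$ with separable RKHS $\HH_X,\HH_Y$ and diagonals bounded by $\kappa_X^2,\kappa_Y^2$. The deterministic results need these bounds only at the sample points. Put $\HH=\HH_X\otimes\HH_Y$. The CME of a pair $(X,Y)$ is $\mu(x)=\E[k_Y(Y,\cdot)\mid X=x]$.

Given pairs $(x_i,y_i)_{i=1}^n$, write $f_X=(f(x_i))_i$ and $f_Y=(f(y_i))_i$, and equip $\R^n$ with $\langle v,w\rangle_n=v^\top w/n$. For $f\in\HH_X$ and $\omega\ge0$, set
\[
|f|_\omega^2=\|f_X\|_n^2+\omega\|f\|_{\HH_X}^2 .
\]
For $v\in\R^n$ and $\lambda>0$, let $Av$ be the minimizer over $\HH_X$ of
\begin{equation}\label{eq:ridge}
\|v-f_X\|_n^2+\lambda\|f\|_{\HH_X}^2 .
\end{equation}
The full-rank estimator $\hat\mu\in\HH$ is defined by $\langle f,\hat\mu(\cdot)\rangle_{\HH_Y}=Af_Y$ for $f\in\HH_Y$.

\subsection{Pivoted Cholesky and the low-rank estimator}

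Let $L_X\in\R^{n\times m_X}$ and $L_Y\in\R^{n\times m_Y}$ be pivoted Cholesky factors with
\[
\tr(K_X-L_XL_X^\top)\le\varepsilon_X=n\eta_X,\qquad
\tr(K_Y-L_YL_Y^\top)\le\varepsilon_Y=n\eta_Y .
\]
Our upper bounds hold for every pivot rule. Our lower bounds use the \emph{greedy rule} of \cite{HPS,MSS}, which selects a largest residual diagonal entry until the tolerance is met.

Let $P_X,P_Y$ be the orthogonal projections onto the spans of the kernel sections at the pivots. The columns of $L_X$ and $L_Y$ are the sample values of orthonormal bases of these spans. Since $P_Yf$ is the kernel interpolant of $f$ at the pivots, it is defined for every function $f$. Let $\tilde Av$ minimize \eqref{eq:ridge} over the range of $P_X$. In this notation, the low-rank estimator of \cite{MSS} is
\[
\langle f,\tilde\mu(\cdot)\rangle_{\HH_Y}=\tilde A(P_Yf)_Y .
\]
The analysis rests on the matrices
\[
N=n\lambda(K_X+n\lambda)^{-1},\qquad
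\tilde N=n\lambda(L_XL_X^\top+n\lambda)^{-1},\qquad W=\tilde N-N .
\]

\section{Convergence rate for low-rank CME}\label{sec:rate}

We begin with a result that holds for every data set.

\begin{theorem}[Exact low-rank approximation error]\label{thm:exact}
We have
\begin{equation}\label{eq:identity}
n\lambda\|\hat\mu-\tilde\mu\|_\HH^2
=\tr\big(W(I-W)L_YL_Y^\top\big)+\tr\big(N(I-N)(K_Y-L_YL_Y^\top)\big).
\end{equation}
If $\varepsilon_X\le n\lambda$ and $\varepsilon_Y\le\tr K_Y$, then
\begin{equation}\label{eq:worst}
\|\hat\mu-\tilde\mu\|_\HH^2\le
\frac{\varepsilon_X(\tr K_Y-\varepsilon_Y)}{(n\lambda+\varepsilon_X)^2}
+\frac{\varepsilon_Y}{4n\lambda}.
\end{equation}
For every even $n$, $0<\varepsilon_X<n\lambda$ and $0<\varepsilon_Y<t/2$, there are kernel matrices with $\tr K_Y=t$ for which the greedy rule gives equality in \eqref{eq:worst}.
\end{theorem}

The proof is in Appendix~\ref{app:exact}.

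\begin{remark}[Comparison with \eqref{eq:old}]\label{rem:compare}
Take kernels with unit diagonal, $1/n\le\lambda\le1$ and $\varepsilon_X=\varepsilon_Y=\varepsilon\le n\lambda$. Jensen's inequality gives $\|(K_X+n\lambda)^{-1}\|_F^2\ge n/(1+n\lambda)^2$. Hence $\delta^{LR}\ge\varepsilon/(2\lambda^2)$, whereas \eqref{eq:worst} is at most $5\varepsilon/(4n\lambda^2)$. For the choice $\lambda=n^{-1/2}$ of \cite{MSS}, these are $n\varepsilon/2$ and $5\varepsilon/4$. The order of the first term of \eqref{eq:worst} also follows from \cite{WKS}, applied coordinatewise. Theorem~\ref{thm:exact} adds the identity and the exact joint worst case.
\end{remark}

On random samples the error is much smaller. Let the pairs be independent copies of $(X,Y)$ with $X\sim\pi$. Let $(\sigma_j,e_j)$ be the eigenpairs with $\sigma_j>0$ of the integral operator of $k_X$ on $L^2(\pi)$. For $F=\sum_je_jF_j$ with $F_j\in\HH_Y$, put $\|F\|_\gamma^2=\sum_j\sigma_j^{-\gamma}\|F_j\|_{\HH_Y}^2$. We use the embedding and source conditions of \cite{FS,Li}.
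\begin{itemize}
\item[(A1)] $\sum_j\sigma_j^\alpha e_j(x)^2\le a$ for $\pi$-almost all $x$, where $0<\alpha\le1$.
\item[(A2)] $\mu=\sum_je_j\mu_j$ with $\|\mu\|_\beta\le B$, where $0<\beta\le2$.
\end{itemize}
Condition (A1) always holds with $\alpha=1$ and $a=\kappa_X^2$. For a confidence parameter $\tau\ge1$ and $\ell\ge1$, define the sampling threshold
\[
\omega_\ell=\big(64\,a\,\ell^{2-\alpha}\,\tau\log(11n)/n\big)^{1/\alpha}.
\]

\begin{theorem}[Low-rank error on random samples]\label{thm:random}
Let $0\le\gamma\le1$.

(i) Assume (A1), (A2) and $\omega_1\le\lambda$, and let the input pivots be chosen from the inputs alone. There is an event $\Ev$ of probability at least $1-2e^{-\tau}$ such that
\[
\E\big[1_\Ev\|\hat\mu-\tilde\mu\|_\gamma^2\big]\le
\frac{2\eta_X(\eta_X+\omega_1)^{1-\gamma}}{\lambda}
\Big(24B^2(\lambda+\eta_X)^{\beta-1}+\frac{\kappa_Y^2}{n\lambda}\Big)
+\frac{2\eta_Y}{\lambda^\gamma}.
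\]

(ii) Let $0<\eta_X\le\lambda\le1/2$ and $0<\eta_Y\le\lambda^\beta$. There are kernels of rank at most two and a distribution, with $\kappa_X=\kappa_Y=B=1$ and $a=2$, such that the greedy rule gives
\[
\|\hat\mu-\tilde\mu\|_\gamma^2\ge
2^{-10}\max\{\eta_X^{2-\gamma}\lambda^{\beta-2},\ \eta_Y\lambda^{-\gamma}\}
\]
with probability at least $1-2e^{-n/8}$.
\end{theorem}

In the range of (ii), with $\eta_X\ge\omega_1$ and $n\lambda^\beta\ge1$, the worst case over kernels and distributions is thus of exact order
\[
\lambda^{\beta-\gamma}\Big[\Big(\frac{\varepsilon_X}{n\lambda}\Big)^{2-\gamma}
+\frac{\varepsilon_Y}{n\lambda^\beta}\Big].
\]
For $\gamma=0$ and $\beta\ge1$, the projection argument of \cite{RCR} yields an input term of order $\eta_X^\beta$. Ours is smaller by the factor $(\eta_X/\lambda)^{2-\beta}$.

For the statistical error we use \cite[Theorem 3]{Li}. Assume (A1), (A2) and $\sigma_j=O(j^{-1/p})$ with $0<p\le\alpha<\beta+p$. Let $\gamma\in[0,1]$, $\gamma<\beta$ and $\lambda\asymp n^{-1/(\beta+p)}$. That theorem then gives $\|\hat\mu-\mu\|_\gamma^2=O(n^{-(\beta-\gamma)/(\beta+p)})$ in probability. Its noise condition holds because $k_Y$ is bounded.

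\begin{corollary}[Largest admissible tolerances]\label{cor:tol}
In this setting, with input pivots chosen from the inputs alone, $\tilde\mu$ has the same rate whenever $\varepsilon_X=O(n\lambda)$ and $\varepsilon_Y=O(n\lambda^\beta)$. Neither order can be increased uniformly over kernels and distributions satisfying the assumptions with fixed constants.
\end{corollary}

Both tolerances may therefore grow with $n$ when $\beta+p>1$. Theorem~\ref{thm:random} and Corollary~\ref{cor:tol} are proved in Appendix~\ref{app:random}.

\section{Offline training and pricing backward error}\label{sec:back}

Let $\mathcal Y=\mathcal X$. Starting from $\hat C_{n_T}=\tilde C_{n_T}=0$, the two estimators generate the recursions
\begin{align*}
\hat C_k&=A(\hat V_{k+1})_Y,&\hat V_k&=\max\{g_k,\hat C_k\},\\
\tilde C_k&=\tilde A(P_Y\tilde V_{k+1})_Y,&\tilde V_k&=\max\{g_k,\tilde C_k\}.
\end{align*}
At every date, the value function is evaluated at the training outputs $y_i$, as the definition of the estimators requires. Passing from a bound on $\hat\mu-\tilde\mu$ to continuation values costs the $\HH_Y$ norm of the value function. This factor is absent from the pricing estimate in \cite{MSS}, and it can be infinite because of the kink. We therefore analyze the recursions directly.

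We call the sample \emph{stable} with constants $\rho\ge1$ and $0\le\omega\le\lambda$ if
\begin{equation}\label{eq:stable}
\|f_Y\|_n^2\le\rho\,|f|_\omega^2\qquad\text{for all }f\in\HH_X .
\end{equation}
Two designs give $\rho^{n_T}\le e^4$, provided that $\lambda$ is at least the stated $\omega$.
\begin{itemize}
\item[(D1)] \emph{One trajectory.} If $y_i=x_{i+1}$ for $i<n$, then $\|f_Y\|_n^2\le\|f_X\|_n^2+f(y_n)^2/n$. So \eqref{eq:stable} holds surely with $\rho=1$ and $\omega=\kappa_X^2/n$.
\item[(D2)] \emph{Independent transitions.} Let $x_i\sim\pi$ and $y_i\sim\mathcal P(x_i,\cdot)$, with (A1) and $\pi\mathcal P\le(1+1/n_T)\pi$. By Lemma~\ref{lem:conc}, \eqref{eq:stable} holds with $\rho=1+4/n_T$ and $\omega=\omega_{n_T}$, with probability at least $1-4e^{-\tau}$.
\end{itemize}
The inequality for $\pi$ in (D2) holds for an invariant law. For any chain, it also holds for the law at an independent geometric time on $\{0,1,\dots\}$ with mean $n_T$.

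The main tool compares the two regression maps on different data. The two sources of error add in squares, with no cross term. Put
\[
\Delta=\frac{\eta_X(\eta_X+\omega)}{\lambda(\lambda+\eta_X)} .
\]
Then $\Delta\le\eta_X/\lambda$, and $\Delta\le2(\eta_X/\lambda)^2$ when $\eta_X\ge\omega$.

\begin{proposition}[One-step comparison]\label{prop:step}
For $0\le\omega\le\lambda$ and all $v,z\in\R^n$,
\[
|\tilde A(v+z)-Av|_\omega^2\le\langle z,(I-\tilde N)z\rangle_n+\Delta\,\langle v,Nv\rangle_n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:exact}. The quantity $\langle v,Nv\rangle_n$ is the minimum of \eqref{eq:ridge}. Along the recursion these minima telescope, like the variances of martingale increments. The squared early exercise premia telescope as well, which suggests the following substitute for output compression.

\begin{algo}[Low-rank CME with sampled premium]\label{alg}
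Fix $0<\delta\le1/4$, and let $m_X\ge1$.

\emph{Offline.} Compute $L_X$, the matrix of $\tilde A$, and the $m_X\times m_X$ matrix of $f\mapsto\tilde Af_Y$ on the range of $P_X$. Set
\[
d=\tr(I-\tilde N)\le m_X,\qquad p_i=(I-\tilde N)_{ii}/d,\qquad b=\lceil d/\delta\rceil .
\]

\emph{Online.} Set $\bar C_{n_T}=0$. For $k=n_T-1,\dots,0$, draw new independent indices $i_1,\dots,i_b$ from $(p_i)$. With $\mathbf e_i$ the coordinate vectors of $\R^n$, set
\[
\bar C_k=\tilde A(\bar C_{k+1})_Y
+\frac1b\sum_{l=1}^b\frac{(g_{k+1}-\bar C_{k+1})^+(y_{i_l})}{p_{i_l}}\,\tilde A\mathbf e_{i_l}.
\]
\end{algo}

The offline cost is $O(nm_X^2)$, including the basis values at the $y_i$ and a sampling table. Each date then costs $O(m_X^2+bm_X)=O(m_X^2/\delta)$, counting kernel and payoff evaluations as single operations. The $p_i$ are normalized ridge leverage scores \cite{AM}. Sampling only a correction to a precomputed expectation is the idea of variance-reduced value iteration \cite{Sidford}. We write $\E'$ for the expectation over the indices, given the sample.

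\begin{theorem}[Compression error across exercise dates]\label{thm:horizon}
Assume \eqref{eq:stable} and $1\in\HH_X$, and put $c_0=2+4(\lambda+\kappa_X^2)\|1\|_{\HH_X}^2$. For all payoffs with values in $[0,M]$ and all $k$,
\begin{align}
|\tilde C_k-\hat C_k|_\omega&\le\rho^{n_T/2}\Big(M\sqrt{c_0\Delta}+\sum_{j=k+1}^{n_T}\zeta_j\Big),\label{eq:hor1}\\
\E'|\bar C_k-\hat C_k|_\omega^2&\le\rho^{n_T}c_0M^2\max\{\Delta,2\delta\}.\label{eq:hor2}
\end{align}
Here $\zeta_j=\|(\tilde V_j-P_Y\tilde V_j)_Y\|_n$, which is at most $\sqrt{\eta_Y}\|\tilde V_j\|_{\HH_Y}$ if $\tilde V_j\in\HH_Y$.
\end{theorem}

No smoothness of the payoffs or the transition kernel is assumed. The condition $1\in\HH_X$ holds for the polynomial kernel of \cite{MSS}, and for any kernel after adding a constant. The constant $c_0$ stays bounded as $\lambda\to0$. Under (D2), Lemma~\ref{lem:conc} gives $\|f\|_{L^2(\pi)}^2\le2|f|_\omega^2$, so the bounds also hold out of sample.

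For a comparison, take the setting of Remark~\ref{rem:compare} with $\lambda=n^{-1/2}$. The compression term $2n_T\sqrt{\delta^{LR}}$ of \cite{MSS} is then at least $n_T\sqrt{2\varepsilon n}$. Under (D1), the input term of \eqref{eq:hor1} is at most $M\sqrt{c_0\varepsilon(\varepsilon+1)/n}$.

\begin{proposition}[Both terms of \eqref{eq:hor1} are sharp]\label{prop:sharp}
For even $n$ and the greedy rule, there are examples with $M=\rho=\|1\|_{\HH_X}=1$, $\omega=0$ and $\kappa_X^2\le2$ as follows.

(i) If $0<\eta_X\le\lambda\le1$, one has all $\zeta_j=0$ and $|\tilde C_{n_T-1}-\hat C_{n_T-1}|_0\ge\eta_X/(6\lambda)$.

(ii) If $n_T\lambda\le1$ and $0<2n_T^2\eta_Y<1$, one has $\eta_X=0$, all $\zeta_j\le\sqrt{\eta_Y}$, and $|\tilde C_0-\hat C_0|_0\ge n_T\sqrt{\eta_Y}/5$.
\end{proposition}

Appendix~\ref{app:horizon} proves both statements. The argument combines Proposition~\ref{prop:step} with known devices: orthogonality in approximate stopping recursions \cite{TVR99,TVR01}, the pathwise comparison behind (D1) \cite{LGM}, firm nonexpansiveness \cite{BC}, and summation of variances along a recursion \cite{AMK}.

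Finally, we compare with the true continuation values.

\begin{theorem}[Total error]\label{thm:total}
Assume (D2), $\omega_{n_T}\le\lambda$, and $C_k\in\HH_X$ with $\|C_k\|_{\HH_X}\le B$ for all $k$. Put $\mathcal N=\min\{a\lambda^{-\alpha},\,n_T\sum_j\sigma_j/(\sigma_j+\lambda)\}$. There is an event $\Ev'$ of probability at least $1-4e^{-\tau}$ such that, for all $k$,
\[
\E\big[1_{\Ev'}\|\bar C_k-C_k\|_{L^2(\pi)}^2\big]\le
4e^4\Big(n_TB^2(2\lambda+\eta_X)+\frac{4M^2n_T\mathcal N}{n}+4M^2\delta\Big).
\]
On $\Ev'$ we also have $d\le2a\lambda^{-\alpha}$.
\end{theorem}

The proof is in Appendix~\ref{app:total}. Only the continuation functions need to be smooth, and the value functions may have kinks. Choose $\lambda=\eta_X=n^{-1/(1+\alpha)}$ and $\delta=n_T\lambda$, with $n$ large enough that $\delta\le1/4$ and $\omega_{n_T}\le\lambda$. For fixed $a,B,M$, the error is then $O(\sqrt{n_T}\,n^{-1/(2+2\alpha)})$. Moreover $b\le1+2an/n_T$, so the whole online phase costs $O(nm_X+n_Tm_X^2)$.

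\section{Conclusion}\label{sec:concl}

The two truncations in the low-rank CME behave differently. Above the sampling threshold, the input error in $L^2$ is linear in its tolerance, and on stable samples it does not accumulate over dates. The output error scales with the square root of its tolerance and can accumulate linearly. Sampling the exercise premium removes this accumulation. We have not determined whether the threshold $\omega_1$ in Theorem~\ref{thm:random} is necessary, and Theorem~\ref{thm:total} does not cover continuation values outside $\HH_X$.

\appendix

\section{Proofs of Theorem~\ref{thm:exact} and Proposition~\ref{prop:step}}\label{app:exact}

Let $Zf=f_X$, and let $Z^*$ be its adjoint for $\langle\cdot,\cdot\rangle_n$. Put
\[
G=ZZ^*=K_X/n,\qquad\tilde G=ZP_XZ^*=L_XL_X^\top/n,\qquad R=G-\tilde G,
\]
as well as $u=\eta_X/\lambda$ and $D=A-\tilde A$. The normal equations give $A=Z^*(G+\lambda)^{-1}$ and $\tilde A=P_XZ^*(\tilde G+\lambda)^{-1}$. Hence
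\begin{equation}\label{eq:basic}
ZA=I-N,\quad\lambda\|Av\|_{\HH_X}^2=\langle v,N(I-N)v\rangle_n,\quad
|Av|_\lambda^2=\langle v,(I-N)v\rangle_n,
\end{equation}
and likewise for $\tilde A,\tilde N$. The two minimal values of \eqref{eq:ridge} are therefore $\langle v,Nv\rangle_n$ and $\langle v,\tilde Nv\rangle_n$. Expanding around the minimizer gives
\begin{equation}\label{eq:three}
\|v-f_X\|_n^2+\lambda\|f\|_{\HH_X}^2=\langle v,Nv\rangle_n+|f-Av|_\lambda^2,\qquad f\in\HH_X .
\end{equation}
Thus $\tilde A=\Pi A$, where $\Pi$ is the $|\cdot|_\lambda$-orthogonal projection onto the range of $P_X$. Taking $f=\tilde Av$ in \eqref{eq:three} and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:D}
|Dv|_\lambda^2=\langle v,Wv\rangle_n,\quad ZD=W,\quad
\lambda\|Dv\|_{\HH_X}^2=\langle v,W(I-W)v\rangle_n .
\end{equation}
Since $0\preceq R\preceq\eta_XI$, we have $\tilde G+\lambda\preceq G+\lambda\preceq(1+u)(\tilde G+\lambda)$. Also $W=\lambda^{-1}\tilde NRN$ and $\tr R\le\eta_X$. It follows that
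\begin{equation}\label{eq:W}
N\preceq\tilde N\preceq(1+u)N,\qquad
0\preceq W\preceq\frac u{1+u}\tilde N\preceq\frac u{1+u}I,\qquad\tr W\le u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take an orthonormal basis $(f_j)$ of $\HH_Y$ whose elements lie in the range or the kernel of $P_Y$. Then
\[
\|\hat\mu-\tilde\mu\|_\HH^2
=\sum_{P_Yf_j=f_j}\|D(f_j)_Y\|_{\HH_X}^2+\sum_{P_Yf_j=0}\|A(f_j)_Y\|_{\HH_X}^2 .
\]
Over these two index sets, the matrices $(f_j)_Y(f_j)_Y^\top$ sum to $L_YL_Y^\top$ and $K_Y-L_YL_Y^\top$. So \eqref{eq:basic} and \eqref{eq:D} give \eqref{eq:identity}.

If $u\le1$, then \eqref{eq:W} gives $W(I-W)\preceq u(1+u)^{-2}I$. With $r=\tr(K_Y-L_YL_Y^\top)$, the right side of \eqref{eq:identity} is at most $u(1+u)^{-2}(\tr K_Y-r)+r/4$. This is nondecreasing in $r$, and $r\le\varepsilon_Y$ gives \eqref{eq:worst}.

For equality, let $w,w'$ be the indicator vectors of the two halves of the sample, normalized in the Euclidean norm. Set
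\[
K_X=n\lambda\,ww^\top+\varepsilon_Xw'w'^\top,\qquad
K_Y=\varepsilon_Yww^\top+(t-\varepsilon_Y)w'w'^\top .
\]
The greedy rule selects one input pivot in the first half and one output pivot in the second half, and then stops. Now $Ww'=\frac u{1+u}w'$ and $Nw=w/2$, so both estimates above are equalities, with $r=\varepsilon_Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $f=\tilde A(v+z)-Av=\tilde Az-Dv$. The two terms are $|\cdot|_\lambda$-orthogonal, and $W\preceq uN$. Hence
\begin{equation}\label{eq:end1}
|f|_\lambda^2\le\langle z,(I-\tilde N)z\rangle_n+u\langle v,Nv\rangle_n .
\end{equation}
Next,
\[
f_X=(I-\tilde N)^{1/2}\big[(I-\tilde N)^{1/2}z\big]-\tilde N^{1/2}\big[\tilde N^{-1/2}Wv\big].
\]
The block row $[(I-\tilde N)^{1/2},\,-\tilde N^{1/2}]$ has norm one, since its product with its transpose is $I$. By \eqref{eq:W}, the spectrum of $Q=N^{-1/2}\tilde NN^{-1/2}$ lies in $[1,1+u]$, so that
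\[
W\tilde N^{-1}W=N^{1/2}(Q-I)^2Q^{-1}N^{1/2}\preceq\frac{u^2}{1+u}N .
\]
Therefore
\begin{equation}\label{eq:end0}
|f|_0^2\le\langle z,(I-\tilde N)z\rangle_n+\frac{u^2}{1+u}\langle v,Nv\rangle_n .
\end{equation}
Add \eqref{eq:end1} and \eqref{eq:end0} with weights $\omega/\lambda$ and $1-\omega/\lambda$. The coefficient of $\langle v,Nv\rangle_n$ becomes $u(u+\omega/\lambda)/(1+u)=\Delta$.
\end{proof}

\section{Empirical and population norms}

Let $\Sigma=\E[k_X(X,\cdot)\otimes k_X(X,\cdot)]$ and $\hat\Sigma=Z^*Z$. Since $\sigma/(\sigma+s)\le(\sigma/s)^\alpha$, condition (A1) gives, for $s>0$ and $\pi$-almost all $x$,
\begin{equation}\label{eq:lev}
\|(\Sigma+s)^{-1/2}k_X(x,\cdot)\|_{\HH_X}^2=\sum_j\frac{\sigma_je_j(x)^2}{\sigma_j+s}\le as^{-\alpha}.
\end{equation}
We use the following Bernstein inequality \cite[Theorem 27]{FS}. Let $\xi_i$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\|\xi_i\|\le U$ and $\E\xi_i^2\preceq\Gamma$, where $\Gamma$ has finite trace. Put $g=\log(2e\tr\Gamma/\|\Gamma\|)$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
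\[
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|\le\frac{4\tau Ug}{3n}+\sqrt{\frac{2\tau\|\Gamma\|g}{n}} .
\]

\begin{lemma}\label{lem:conc}
Assume (A1) and let $\ell\ge1$. On an event $\Ev$ determined by the inputs, of probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:cov}
\Sigma\preceq2\hat\Sigma+\omega_\ell,\qquad\text{and hence}\qquad
\Sigma+s\preceq2(\hat\Sigma+s)\quad\text{for }s\ge\omega_\ell .
\end{equation}
If $\mathcal Y=\mathcal X$ and the law of $Y$ is at most $(1+1/\ell)\pi$, then on an event $\Ev'\subset\Ev$ of probability at least $1-4e^{-\tau}$ we also have $\|f_Y\|_n^2\le(1+4/\ell)|f|_{\omega_\ell}^2$ for all $f\in\HH_X$.
\end{lemma}

\begin{proof}
Put $s=\ell\omega_\ell$ and $U=as^{-\alpha}=n/(64\ell^2\tau\log(11n))$. Let $\xi_i=\psi_i\otimes\psi_i$ with $\psi_i=(\Sigma+s)^{-1/2}k_X(z_i,\cdot)$, where the $z_i$ are i.i.d.\ with law at most $2\pi$. By \eqref{eq:lev}, $\|\xi_i\|\le U$. For any unit vector $\psi$, we may take $\Gamma=2U(\Sigma(\Sigma+s)^{-1}+\psi\otimes\psi)$. Then $2U\le\|\Gamma\|\le4U$ and $\tr\Gamma\le2U(U+1)$, so $g\le\log(11n)$. The deviation is thus at most $1/(48\ell^2)+1/(\sqrt8\,\ell)\le1/(2\ell)$.

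Taking $z_i=x_i$ and $z_i=y_i$ gives, respectively,
\[
\hat\Sigma+\omega_\ell\succeq\Big(1-\frac1{2\ell}\Big)\Sigma+\frac{\omega_\ell}2,\qquad
\|f_Y\|_n^2\le\Big(1+\frac3{2\ell}\Big)\langle f,\Sigma f\rangle_{\HH_X}+\frac{\omega_\ell}2\|f\|_{\HH_X}^2 .
\]
Both claims follow, since $(2\ell+3)/(2\ell-1)\le1+4/\ell$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:random} and Corollary~\ref{cor:tol}}\label{app:random}

\begin{proof}[Proof of Theorem~\ref{thm:random}(i)]
Extend all maps and Hilbert norms coordinatewise to $\HH_Y$-valued data, and work on the event $\Ev$ of Lemma~\ref{lem:conc} with $\ell=1$. For $F\in\HH$, H\"older's inequality gives $\|F\|_\gamma\le\|F\|_0^{1-\gamma}\|F\|_\HH^\gamma$. With $\Psi=(k_Y(y_i,\cdot))_i$,
\[
\hat\mu-\tilde\mu=P_YD\Psi+A(I-P_Y)\Psi .
\]
The two terms take values in orthogonal subspaces of $\HH_Y$, so their squared $\gamma$-norms add. By \eqref{eq:cov} and \eqref{eq:basic}, the second term $F$ satisfies
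\[
\lambda^\gamma\|F\|_\gamma^2\le\|F\|_0^2+\lambda\|F\|_\HH^2\le2|F|_\lambda^2
\le2\|(I-P_Y)\Psi\|_n^2\le2\eta_Y .
\]
For the first term, \eqref{eq:W} gives $W^2\preceq uW(I-W)$. By \eqref{eq:D}, this means $\|ZD\Psi\|_n^2\le\eta_X\|D\Psi\|_\HH^2$. With \eqref{eq:cov} we get $\|D\Psi\|_0^2\le(2\eta_X+\omega_1)\|D\Psi\|_\HH^2$, and so
\begin{equation}\label{eq:input}
\|P_YD\Psi\|_\gamma^2\le2(\eta_X+\omega_1)^{1-\gamma}\lambda^{-1}\langle\Psi,W\Psi\rangle_n .
\end{equation}
Given the inputs and their pivots, the $\Psi_i$ are independent with means $\mu(x_i)$. Since $\tr W\le u$, the conditional expectation of $\langle\Psi,W\Psi\rangle_n$ is at most $\langle\mu_X,W\mu_X\rangle_n+\kappa_Y^2u/n$.

It remains to bound $\langle\mu_X,W\mu_X\rangle_n$. Put $s=\lambda+\eta_X$ and $N_s=s(G+s)^{-1}$. For $v\in\R^n$ and $w=(I-N)v$, we have $AGv=Z^*w$. As $\Pi$ gives the best approximation in $|\cdot|_\lambda$,
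\[
\|W^{1/2}Gv\|_n^2=|(I-\Pi)Z^*w|_\lambda^2\le|(I-P_X)Z^*w|_\lambda^2
=\langle w,(R^2+\lambda R)w\rangle_n\le\eta_Xs\|v\|_n^2 .
\]
Together with $\|W\|\le\eta_X/s$, this gives $\|W^{1/2}(G+s)\|\le2\sqrt{\eta_Xs}$, that is,
\begin{equation}\label{eq:WN}
W\preceq4(\eta_X/s)N_s^2 .
\end{equation}
Let $\mu^s=\sum_j\frac{\sigma_j}{\sigma_j+s}e_j\mu_j\in\HH$. By (A2),
\[
\|\mu-\mu^s\|_0^2=\sum_j\frac{s^2\|\mu_j\|_{\HH_Y}^2}{(\sigma_j+s)^2}\le B^2s^\beta .
\]
Since $N_sZ=sZ(\hat\Sigma+s)^{-1}$, inequality \eqref{eq:cov} yields
\[
\|N_sZ\mu^s\|_n^2\le2s^2\|(\Sigma+s)^{-1/2}\mu^s\|_\HH^2
=2\sum_j\frac{s^2\sigma_j\|\mu_j\|_{\HH_Y}^2}{(\sigma_j+s)^3}\le2B^2s^\beta .
\]
Also $\|N_s\|\le1$ and $\E\|(\mu-\mu^s)_X\|_n^2=\|\mu-\mu^s\|_0^2$. Thus $\E[1_\Ev\|N_s\mu_X\|_n^2]\le6B^2s^\beta$. By \eqref{eq:WN}, $\E[1_\Ev\langle\mu_X,W\mu_X\rangle_n]\le24B^2\eta_Xs^{\beta-1}$. Inserting this into \eqref{eq:input} completes the proof.
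\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(ii)]
It suffices to give one example for each term of the maximum. For the second, take $k_X\equiv\lambda$ and $k_Y\equiv\eta_Y$. Then $\|\mu\|_\beta\le1$ and no output pivot is selected. So $\tilde\mu=0$ and $\hat\mu=\mu/2$, and the squared error is $\eta_Y\lambda^{-\gamma}/4$.

For the first, let $\pi$ be uniform on two points. Let $k_X$ equal $2\lambda$ on the diagonal and $2\lambda c$ off it, where $c=(1-\eta_X/(2\lambda))^{1/2}$, and let $k_Y\equiv\lambda^\beta$. The eigenvalues $\lambda(1\pm c)$ lie in $[\eta_X/4,1]$. The eigenfunctions take values $\pm1$, and the leading one is constant. So (A1) and (A2) hold with $a=2$ and $B=1$.

After one pivot, the residual diagonal is $\eta_X$ at the other point, and the greedy rule stops. Let $q$ be the sample frequency of that point. By Hoeffding's inequality, both frequencies are at least $1/4$ with probability at least $1-2e^{-n/8}$. On functions of the two points, with the pivot first, $N^{-1}$ acts as
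\[
\begin{pmatrix}3-2q&2cq\\2c(1-q)&1+2q\end{pmatrix}.
\]
So the value of $N\mathbf 1$ at the second point is
\[
\frac{1+2(1-q)(1-c)}{3+4q(1-q)(1-c^2)}\ge\frac14 .
\]
Since $(I-P_X)\tilde\mu=0$ and $A=\lambda^{-1}Z^*N$,
\[
\|\hat\mu-\tilde\mu\|_\HH^2\ge\lambda^\beta\|(I-P_X)A\mathbf 1\|_{\HH_X}^2
=\lambda^{\beta-2}\langle N\mathbf 1,RN\mathbf 1\rangle_n\ge\lambda^{\beta-2}\eta_Xq^2/16 .
\]
Finally, $\|F\|_\gamma^2\ge(\eta_X/4)^{1-\gamma}\|F\|_\HH^2$ for all $F\in\HH$ in this example.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
For fixed $\tau$ and large $n$, we have $\omega_1\le\lambda$ and $n\lambda^\beta\ge1$. The bound in Theorem~\ref{thm:random}(i) is then $O(\lambda^{\beta-\gamma})$, and Markov's inequality gives the first claim. Conversely, put $s=\min\{1,\max\{\eta_X,\eta_Y^{1/\beta}\}\}$, $k_X\equiv s$ and $k_Y\equiv s^\beta$. Then $\|\mu\|_\beta=1$, and one of the greedy factorizations is empty. Hence $\|\tilde\mu-\mu\|_\gamma^2=s^{\beta-\gamma}$. This is not $O(\lambda^{\beta-\gamma})$ if $\eta_X/\lambda$ or $\eta_Y/\lambda^\beta$ is unbounded.
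\end{proof}

\section{Proofs of Theorem~\ref{thm:horizon} and Proposition~\ref{prop:sharp}}\label{app:horizon}

The maps $c\mapsto\max\{g,c\}$ and $c\mapsto-(g-c)^+$ are nondecreasing and sum to the identity. Therefore
\begin{equation}\label{eq:firm}
\big(\max\{g,c\}-\max\{g,c'\}\big)^2+\big((g-c)^+-(g-c')^+\big)^2\le(c-c')^2 .
\end{equation}
Write $v_k=(\max\{g_k,C_k\})_Y$ and $h_k=((g_k-C_k)^+)_Y$, and use hats and bars for the same vectors built from $\hat C_k$ and $\bar C_k$.

Let $\E'_k$ average over the indices drawn at step $k$. By \eqref{eq:basic}, $|\tilde A\mathbf e_i|_\lambda^2=dp_i/n$. In particular, $\tilde A\mathbf e_i=0$ if $p_i=0$. Hence
\begin{equation}\label{eq:sample}
\E'_k\bar C_k=\tilde A\bar v_{k+1},\qquad
\E'_k|\bar C_k-\tilde A\bar v_{k+1}|_\lambda^2\le\frac db\|\bar h_{k+1}\|_n^2\le\delta\|\bar h_{k+1}\|_n^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
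We first derive a telescoping inequality for the full-rank recursion. Put $\theta=\lambda/(2\lambda+2\kappa_X^2)\le1/2$, so that $\tilde N\succeq N\succeq2\theta I$. Let
\[
J_k=\langle\hat v_{k+1},N\hat v_{k+1}\rangle_n,\qquad q_k=2|\hat C_k-M|_\lambda^2 .
\]
Identity \eqref{eq:three} with the constant function $f=M$ reads
\[
2J_k+q_k=2\|\hat v_{k+1}-M\|_n^2+2\lambda M^2\|1\|_{\HH_X}^2 .
\]
Since $\hat v_{k+1}\ge0$,
\[
2\theta\|\hat v_{k+1}-M\|_n^2\le2\theta\|\hat v_{k+1}\|_n^2+2\theta M^2\le J_k+2\theta M^2 .
\]
By \eqref{eq:firm} with $c'=M\ge g$ and by \eqref{eq:stable},
\[
2\|\hat v_{k+1}-M\|_n^2\le\rho q_{k+1}-2\|\hat h_{k+1}\|_n^2 .
\]
Multiply the last inequality by $1-\theta\ge1/2$ and combine the three displays. As $2\theta+2\lambda\|1\|_{\HH_X}^2=\theta c_0$, we obtain
\begin{equation}\label{eq:tele}
J_k+\|\hat h_{k+1}\|_n^2+q_k\le(1-\theta)\rho q_{k+1}+\theta c_0M^2 .
\end{equation}
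Moreover, $q_{n_T}=2M^2(1+\lambda\|1\|_{\HH_X}^2)\le c_0M^2$.

\emph{Proof of \eqref{eq:hor1}.} Let $E_k=|\tilde C_k-\hat C_k|_\omega$ and $z=(P_Y\tilde V_{k+1})_Y-\hat v_{k+1}$. By \eqref{eq:firm} and \eqref{eq:stable}, $\|z\|_n\le\sqrt\rho E_{k+1}+\zeta_{k+1}$. Proposition~\ref{prop:step} gives
\[
E_k^2\le(1-\theta)(\sqrt\rho E_{k+1}+\zeta_{k+1})^2+\Delta J_k .
\]
Adding $\Delta$ times \eqref{eq:tele}, we see that $\Lambda_k=E_k^2+\Delta q_k$ satisfies
\[
\Lambda_k\le(1-\theta)\big(\sqrt{\rho\Lambda_{k+1}}+\zeta_{k+1}\big)^2+\theta c_0M^2\Delta .
\]
So $\sqrt{\Lambda_k}\le\max\{\sqrt{\rho\Lambda_{k+1}}+\zeta_{k+1},\,M\sqrt{c_0\Delta}\}$. Since $\Lambda_{n_T}\le c_0M^2\Delta$, backward induction proves \eqref{eq:hor1}. The bound on $\zeta_j$ holds because $f\mapsto(f-P_Yf)_Y$ has squared Hilbert--Schmidt norm at most $\eta_Y$ on $\HH_Y$.

\emph{Proof of \eqref{eq:hor2}.} Put $\Theta=\max\{\Delta,2\delta\}$. By \eqref{eq:sample} and Proposition~\ref{prop:step},
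\begin{align*}
\E'_k|\bar C_k-\hat C_k|_\omega^2
&\le(1-\theta)\|\bar v_{k+1}-\hat v_{k+1}\|_n^2+\Delta J_k
+2\delta\|\bar h_{k+1}-\hat h_{k+1}\|_n^2+2\delta\|\hat h_{k+1}\|_n^2\\
&\le(1-\theta)\rho|\bar C_{k+1}-\hat C_{k+1}|_\omega^2+\Theta\big(J_k+\|\hat h_{k+1}\|_n^2\big).
\end{align*}
The second step uses $2\delta\le1-\theta$, \eqref{eq:firm} and \eqref{eq:stable}. By \eqref{eq:tele}, $\Lambda_k=\E'|\bar C_k-\hat C_k|_\omega^2+\Theta q_k$ satisfies $\Lambda_k\le(1-\theta)\rho\Lambda_{k+1}+\theta c_0M^2\Theta$. Induction gives $\Lambda_k\le\rho^{n_T-k}c_0M^2\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\mathcal X=\{-1,1\}$, put half of the $x_i$ at each point, and let $y_i=x_i$.

(i) Take $k_X(x,x')=1+txx'$ with $t=\eta_X/2$, a strictly positive definite $k_Y$, and $\varepsilon_Y=0$. By symmetry, we may assume that the first pivot is $1$. The residual trace is then $2nt/(1+t)\le\varepsilon_X$, so the rule stops. Let $g_{n_T}(x)=(1-x)/2$. The coefficient of $x$ in $\hat C_{n_T-1}$ is $-t/(2t+2\lambda)$, while $\tilde C_{n_T-1}$ is a nonnegative multiple of $1+tx$. The error is at least $t/(2t+2\lambda)\ge\eta_X/(6\lambda)$.

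(ii) Take $k_X\equiv1$ and $t=\sqrt{2\eta_Y}<1/n_T$. Let $k_Y$ have feature vectors $(1,0)$ at $1$ and $(1-t,t)$ at $-1$. The rule selects the pivot $1$ and stops with residual trace $nt^2/2=\varepsilon_Y$. The interpolant of the constant $1$ takes the values $1$ and $1-t$. Let $g_{n_T}=1$ and $g_k=0$ otherwise. All value functions are then constants in $[0,1]$, so $\zeta_j\le\sqrt{\eta_Y}$. Finally,
\[
\hat C_0-\tilde C_0=\frac{1-(1-t/2)^{n_T}}{(1+\lambda)^{n_T}}
\ge e^{-1}(1-e^{-1/2})\,n_Tt\ge\frac{n_T\sqrt{\eta_Y}}5.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:total}}\label{app:total}

\begin{proof}
Work on the event $\Ev'$ of Lemma~\ref{lem:conc} with $\ell=n_T$, and put $\rho=1+4/n_T$. For $f\in\HH_X$ and $z\in\R^n$, the relation $\tilde A=\Pi A$, identity \eqref{eq:three} and $\|Z(I-P_X)\|^2\le\eta_X$ give
\begin{align*}
|\tilde A(f_X+z)-f|_\lambda^2
&\le|A(f_X+z)-f|_\lambda^2+|(I-P_X)f|_\lambda^2\\
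&\le\|z\|_n^2+(2\lambda+\eta_X)\|f\|_{\HH_X}^2 .
\end{align*}
Define
\[
\xi_k=v_{k+1}-(C_k)_X,\qquad\nu_k=|A\xi_k|_\lambda,\qquad
r_k=(2\lambda+\eta_X)B^2+2\delta\|h_{k+1}\|_n^2 .
\]
With $z=\bar v_{k+1}-v_{k+1}$, we have $\bar v_{k+1}=(C_k)_X+z+\xi_k$ and $|\tilde A\xi_k|_\lambda\le\nu_k$. So \eqref{eq:sample}, followed by \eqref{eq:firm} and \eqref{eq:stable}, yields
\begin{align*}
\E'_k|\bar C_k-C_k|_\lambda^2
&\le\Big(\sqrt{\|z\|_n^2+(2\lambda+\eta_X)B^2+\delta\|\bar h_{k+1}\|_n^2}+\nu_k\Big)^2\\
&\le\Big(\sqrt{\rho|\bar C_{k+1}-C_{k+1}|_\lambda^2+r_k}+\nu_k\Big)^2 .
\end{align*}
Let $E_k^2=\E'|\bar C_k-C_k|_\lambda^2$. By Minkowski's inequality, $E_k\le(\rho E_{k+1}^2+r_k)^{1/2}+\nu_k$. Induction from $E_{n_T}=0$ gives
\[
E_k\le\rho^{(n_T-k)/2}\Big[\Big(\sum_{j\ge k}r_j\Big)^{1/2}+\sum_{j\ge k}\nu_j\Big].
\]
With \eqref{eq:cov}, it follows that
\begin{equation}\label{eq:final}
\E'\|\bar C_k-C_k\|_{L^2(\pi)}^2\le4e^4\sum_{j=0}^{n_T-1}\big(r_j+n_T\nu_j^2\big).
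\end{equation}
The right side involves only the true value functions, so reusing the sample causes no difficulty.

The entries of $\xi_j$ are independent and centered given the inputs, with conditional variance at most $M^2$. Let $s_j^2=\E\xi_{j,1}^2$. Since $A=(\hat\Sigma+\lambda)^{-1}Z^*$, inequality \eqref{eq:cov} gives $\nu_j^2\le2\|(\Sigma+\lambda)^{-1/2}Z^*\xi_j\|_{\HH_X}^2$. By \eqref{eq:lev},
\[
\E[1_{\Ev'}\nu_j^2]\le\frac2n\min\Big\{a\lambda^{-\alpha}s_j^2,\ M^2\sum_i\frac{\sigma_i}{\sigma_i+\lambda}\Big\}.
\]
Put $w_j=\|M-C_j\|_{L^2(\pi)}^2\le M^2$. Then $s_j^2+w_j=\E(M-V_{j+1}(y_1))^2$. Inequality \eqref{eq:firm} with $c'=M$ and (D2) give
\[
s_j^2+\E\|h_{j+1}\|_n^2+w_j\le(1+1/n_T)\,w_{j+1}.
\]
Summing over $j$ yields $\sum_j(s_j^2+\E\|h_{j+1}\|_n^2)\le2M^2$. Therefore
\[
\sum_j\E r_j\le n_TB^2(2\lambda+\eta_X)+4\delta M^2,\qquad
\sum_j\E[1_{\Ev'}\nu_j^2]\le\frac{4M^2\mathcal N}n .
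\]
Inserting these into \eqref{eq:final} proves the error bound. Finally, by \eqref{eq:cov} and \eqref{eq:lev},
\[
d\le\tr(I-N)=\frac1n\sum_i\|(\hat\Sigma+\lambda)^{-1/2}k_X(x_i,\cdot)\|_{\HH_X}^2\le2a\lambda^{-\alpha}.\qedhere
\]
\end{proof}

\end{document}
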